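# Exact Barrier Margins for Recursively Feasible Safe Online Learning under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned safety filter must always be able to certify some input, even while it gathers data. Castañeda et al. proved such a guarantee, locally in time, for an undisturbed plant with one Control Barrier Function (CBF) and unconstrained inputs. We obtain it for all time, with sampled inputs in a compact convex subset of $\mathbb R^m$, $p$ barriers, and measurable disturbances that change each barrier derivative by at most $D$. We assume known Lipschitz and magnitude bounds, a known margin $M$ in the undisturbed CBF conditions, and one input attaining that margin at the initial state. For exact state measurements, we determine the worst-case threshold that $M/D$ must exceed. It is $3$ for deterministic controllers. For randomized controllers it is $3-2/\min\{p,m+1\}$ under additive disturbances and $3-2/(m+1)$ under input-affine ones, both taken Lipschitz in the state. It is again $3$ if the dependence on the input is arbitrary. Our randomized controller samples at a frequency polynomial in $m$. In contrast, an example with $M=\kappa D$ forces deterministic controllers to use $\exp(\Omega(m/\kappa^2))$ distinct inputs merely to stay in the safe set.

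## I. Introduction

### A. Motivation & Key Idea

A controller that does not know how its inputs act must learn this from the inputs it can already certify. If that set becomes uninformative, it can shrink to nothing as the state moves. Castañeda et al. [1] prevent this by collecting data before feasibility is lost. Their analysis relies on every measurement being an unbiased sample of one fixed function. Wind, changes of friction and unmodeled actuator effects all violate this premise.

A disturbance of size $D$ then does harm twice. It corrupts the data, so that plants whose barrier derivatives differ by $2D$ can look identical. It also acts on the plant, so a further $D$ must be kept in reserve. We show that any margin above the resulting $3D$ suffices, and that deterministic controllers cannot manage with less than $3D$.

Random probing does better, because an external disturbance cannot anticipate the next probe. Consider a car with one input and one distance constraint. Against wind gusts, a randomized learner needs only a margin above $D$, the same threshold as a controller that knows the plant. Against abrupt changes of the braking gain the threshold is $2D$. Against an arbitrary unmodeled brake response it is $3D$.

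### B. Related Work

CBFs reduce set invariance to a pointwise constraint on the input [2]. The main result of [1], its Theorem 5, enforces this constraint with high probability using a Gaussian Process (GP) model. It holds on the interval of existence of the solution, which is not shown to be unbounded. It uses instantaneous probes of unrestricted size, and two assumptions on the GP mean along the closed-loop trajectory.

Lederer et al. [3] exclude Zeno behavior and allow sampled inputs, for plants with an input gain of known sign and i.i.d. Gaussian measurement noise. Capone et al. [4] treat compact input sets and collect finitely many data, under i.i.d. sub-Gaussian noise. Unlike us, they need no initial safe input, but their exploratory inputs are not certified. Mesbah and Verginis [5] use Lipschitz bounds and difference quotients, and show that a certificate that is feasible on a domain remains so as data accumulate. The plants in [1], [3]–[5] have no process disturbance. Set-membership identification is combined with CBFs in [6], [7], and Saligrama [8] shows that safety constraints can restrict information enough to force linear regret. To our knowledge, the margin needed for recursive feasibility under disturbances has not been determined.

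Several of our tools are borrowed:

- The probing sets are a variant of Barvinok's construction [9], obtained by the exchange argument of optimal design [10].
- Random inputs are a classical remedy for arbitrary bounded noise [11], [12].
- Growing a certified set from a safe seed is the principle of [13].
- The exponential lower bound adapts the near-orthogonality argument for misspecified linear bandits [14], [15].

### C. Contributions

Under Assumptions 1 and 2 below, we provide:

1. An event-triggered, sampled-data algorithm with recursive feasibility and forward invariance for all time. It allows bounded inputs, several barriers and bounded disturbances (Theorem 1). Its deterministic version succeeds surely, even under adversarial bounded measurement errors.
2. Lower bounds that match its margin requirements for three disturbance classes, for deterministic and randomized controllers with exact state measurements (Theorem 3).
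3. An exponential separation between deterministic and randomized sampling frequencies under additive disturbances (Theorems 2 and 4).

### D. Notations

- $B_i$, $i=1,\dots,p$: barrier functions.
- $h_i$, $w_i$: undisturbed and disturbance terms of the $i$th CBF constraint.
- $D$, $\sigma$: bounds on the disturbance term and the measurement error, with $W=D+\sigma$.
- $M$: barrier margin.
- $S[\lambda]$: dilation of an input set $S$, defined in (5).
- $C$: an absolute constant, which may change between occurrences.

## II. Problem Statement

We study the plant
$$\dot x=f(x)+g(x)u+d(t,x,u),\qquad x\in\mathcal X,\quad u\in\mathcal U. \tag{1}$$
Here $\mathcal X\subseteq\mathbb R^n$ is open, and $\mathcal U\subset\mathbb R^m$ is compact and convex with nonempty interior. The maps $f,g$ are locally Lipschitz. The disturbance $d$ is Borel measurable, and locally Lipschitz in $x$ uniformly in $(t,u)$.

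Given $C^1$ functions $B_1,\dots,B_p$, the safe set is $\mathcal X_{\rm safe}=\{x\in\mathcal X:B_i(x)\ge0\ \forall i\}$. We take it to be closed in $\mathbb R^n$. Fix a continuous, strictly increasing $\gamma$ with $\gamma(0)=0$, and put
$$h_i(x,u)=L_fB_i(x)+L_gB_i(x)u+\gamma(B_i(x)),\qquad w_i=\nabla B_i\cdot d,\qquad h=\min_ih_i .$$
Each $h_i$ is affine in $u$, so $h$ is concave in $u$. The *CBF constraint* is
$$\dot B_i+\gamma(B_i)=h_i+w_i\ge0,\qquad i=1,\dots,p. \tag{2}$$

**Assumption 1.** Constants $L,V,H>0$ and $D\ge0$ are known such that $\|f+gu+d\|\le V$, $|h_i|\le H$ and $|w_i|\le D$ on $[0,\infty)\times\mathcal X\times\mathcal U$. The functions $h_i(\cdot,u)$ and $\gamma\circ B_i$ are $L$-Lipschitz on $\mathcal X$.

### A. Safety with Known Dynamics

A controller that knows $f$ and $g$ can enforce (2) by keeping $h\ge D$.

**Lemma 1.** Let Assumption 1 hold and $x(t_0)\in\mathcal X_{\rm safe}$. Suppose a piecewise constant input on $[t_0,t_1]$ satisfies $h(x(t),u(t))\ge D$ for as long as the solution exists. Then the solution exists uniquely on $[t_0,t_1]$, satisfies (2) almost everywhere, and stays in $\mathcal X_{\rm safe}$.

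*Proof.* Carathéodory's theorem gives local existence and uniqueness, and $|w_i|\le D$ gives (2). Thus $B_i$ increases on any interval where it is negative, so it cannot become negative. Since the speed is bounded and $\mathcal X_{\rm safe}$ is closed, the solution stays in a compact subset of $\mathcal X$ and extends to $t_1$. ∎

### B. Safety under Model Uncertainty and Disturbances

From now on $f$, $g$ and $d$ are unknown.

**Assumption 2.** A number $M>0$ is known such that $\max_{u\in\mathcal U}h(x,u)\ge M$ for every $x\in\mathcal X_{\rm safe}$. At the initial state $x_0\in\mathcal X_{\rm safe}$, an input $u_0\in\mathcal U$ with $h(x_0,u_0)\ge M$ is known.

**Definition 1.** A disturbance is *input-affine* if every $w_i$ is affine in $u$ and $L$-Lipschitz in $x$. It is *additive* if, moreover, no $w_i$ depends on $u$. Without these restrictions it is called *general*.

All three classes allow arbitrary measurable dependence on time. Holding an input $u$ on $[t,t+\Delta)$ yields the measurements
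$$z_i=\frac{B_i(x(t+\Delta))-B_i(x(t))}{\Delta}+\gamma(B_i(x(t)))+\nu_i,\qquad|\nu_i|\le\sigma. \tag{3}$$
The state is available at sampling times, so one may take $\sigma=0$. We keep $\sigma$ to cover noisy derivative data as in [1]. Integrating the identity in (2) gives
$$\Big|z_i-\nu_i-\frac1\Delta\int_t^{t+\Delta}\big[h_i(x(s),u)+w_i(s,x(s),u)\big]ds\Big|\le LV\Delta . \tag{4}$$

**Problem 1.** Design a controller that satisfies (2) for almost every $t\ge0$, including while it explores, with probability at least $1-\delta$, where $\delta\in(0,1)$.

## III. Data-Based Robust Safety Filter

### A. Choice of Probing Inputs

For a nonempty bounded $S\subset\mathbb R^m$ and $\lambda\ge1$, define
$$S[\lambda]=\{u\in\mathbb R^m:\ |\ell(u)|\le\lambda\sup\nolimits_S|\ell|\ \text{ for all affine }\ell\}. \tag{5}$$
An affine estimate with error at most $\eta$ on $S$ has error at most $\lambda\eta$ on $S[\lambda]$. The set $S[\lambda]$ is closed and convex, contains $S$, and grows with $S$ and $\lambda$. Directly from (5),
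$$S[\lambda][\mu]\subseteq S[\lambda\mu],\qquad(1+\theta)v-\theta v'\in S[1+2\theta]\quad(v,v'\in S,\ \theta\ge0). \tag{6}$$

**Lemma 2** (after [9]). For an integer $k\ge1$, let $N_k=2\binom{m+k}{k}$ and $q_k=N_k^{1/(2k)}$. Every nonempty compact $S\subset\mathbb R^m$ contains a list $\mathcal V=(v_1,\dots,v_{N_k})$, possibly with repetitions, such that $S\subseteq\mathcal V[q_k]$.

*Proof.* See Appendix A. ∎

Note that $q_1^2=2(m+1)$, and that $q_k\to1$ as $k\to\infty$.

### B. Updating the Set of Certified Inputs

An *update* receives a set $S\subseteq\mathcal U$, applies inputs from a list $\mathcal V\subseteq S$ given by Lemma 2, and returns a new set $S'$. We use a deterministic and a randomized version. For the latter, set
$$r=\min\{p,m+1\}\ \text{ (additive case)},\qquad r=m+1\ \text{ (input-affine case)}.$$
The parameters are as follows, and we always require $\epsilon>0$.

| | Deterministic | Randomized |
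|---|---|---|
| $N,\ q$ | $N_k,\ q_k$ | $N_1,\ q_1$ |
| $\epsilon$ | $M-D-2qW$ | $M-D-2(1-1/r)W$ |
| $\theta$ | $\epsilon/(8M)$ | $1$ |
| $\lambda$ | $1$ | $1+16W/\epsilon$ |
| $\zeta$ | $\theta\epsilon/(16q)$ | $\epsilon/16$ |
| $M^+$ | $M$ | $M+2W/r$ |

In both cases put $\mu=1+2\theta$, $\rho=\zeta/L$ and $\tau=\rho/V$. Then
$$\theta\le1,\qquad\zeta\le\theta\epsilon/16,\qquad D+\epsilon\le M\le H. \tag{7}$$
In time $\tau$ the state moves by at most $\rho$, and $h_i(x,u)$ changes by at most $\zeta$ for fixed $u$.

**Deterministic update.** Hold $v_1,\dots,v_N$ for equal times, obtaining measurements $z_{ij}$. Let $\Theta_i$ be the set of affine $\varphi$ with $|\varphi(v_j)-z_{ij}|\le W+2\zeta$ for all $j$. Return
$$S'=\{u\in\mathcal U:\ \varphi(u)\ge D+3\zeta\ \ \forall\varphi\in\textstyle\bigcup_i\Theta_i\}. \tag{8}$$

**Randomized update with risk $\delta'\in(0,1)$.** Put
$$Z=H+W+\zeta,\qquad\eta=\frac{\zeta}{12q\lambda},\qquad R=\Big\lceil\frac{6NZ^2}{\eta^2}\ln\frac{2pN}{\delta'}\Big\rceil .$$
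Use $R$ holds of equal length. For the $l$th hold, draw $I_l$ uniformly from $\{1,\dots,N\}$, independently of the past. Apply $v_{I_l}$ and record $z_{il}$. Let
$$\hat z_{ij}=\frac NR\sum_{l=1}^R\mathbf 1\{I_l=j\}z_{il},$$
and let $\hat h_i$ be an affine function minimizing $\max_j|\hat h_i(v_j)-\hat z_{ij}|$.

Let $\Xi$ consist of the constants in $[-W,W]$ in the additive case, and of the affine functions bounded in absolute value by $W$ on $\mathcal U$ in the input-affine case. Define
$$\mathcal A=\mathcal U\cap\mathcal V[3q\lambda],\qquad P=\{u\in\mathcal A:\ \hat h_i(u)\ge M-W-2\zeta\ \ \forall i\},$$
$$\Theta_i=\{\varphi=\hat h_i-\xi:\ \xi\in\Xi,\ \max\nolimits_P\varphi\ge M-2\zeta\}.$$
The last condition discards candidates that contradict Assumption 2. Return
$$S'=\{u\in\mathcal A:\ \varphi(u)\ge D+5\zeta\ \ \forall\varphi\in\textstyle\bigcup_i\Theta_i\}. \tag{9}$$

For the randomized update only, we restrict the measurement error.

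**Assumption 3.** The conditional mean of $\nu_i$, given the past and the current draw $I_l$, does not depend on that draw.

This allows conditionally zero-mean noise, as well as any bias determined by the past.

### C. The Safety Filter

Given a certified set $S$ and a reference controller $u_{\rm ref}$, the filter is the convex program
$$u^\star(x)=\arg\min_{u\in S}\|u-u_{\rm ref}(x)\|^2. \tag{10}$$

## IV. Analysis of Pointwise Feasibility

An update must return a set that is both safe and rich enough to support the next update. We measure richness against the convex set
$$K(x)=\{u\in\mathcal U:\ h(x,u)\ge M-\epsilon/4\}.$$

**Definition 2.** Let $\bar x\in\mathcal X_{\rm safe}$ and $T\subseteq K(\bar x)$ be determined before an update begins. The update of a nonempty compact set $S$ is *proper* for $(\bar x,T)$ if:

- (P1) it lasts at most $\tau$, and the solution exists and stays within $\rho$ of $\bar x$ whichever inputs of $S$ are applied;
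- (P2) $T\subseteq S[\lambda\mu]$, and $h(\bar x,u^*)\ge M$ for some $u^*\in T$.

A nonempty compact convex set $S'\subseteq\mathcal U$ is a *certificate* for $(\bar x,T)$ if:

- (C1) $h(\bar x,\cdot)\ge D+3\zeta$ on $S'$;
- (C2) $T\subseteq S'[\lambda]$;
- (C3) $S'$ contains every $u\in T$ with $h(\bar x,u)\ge M^+-\zeta$.

Assumptions 1 and 2 are in force in the next three lemmas.

**Lemma 3.** Under any general disturbance, a proper deterministic update returns a certificate.

*Proof.* See Appendix B. ∎

**Lemma 4.** Let the disturbance be additive or input-affine, and let Assumption 3 hold. Conditionally on the past, a proper randomized update returns a certificate with probability at least $1-\delta'$.

*Proof.* See Appendix C. ∎

An update therefore reduces the dilation needed to cover $T$ from $\lambda\mu$ to $\lambda$. The next lemma shows that this gain pays for the motion of the state.

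**Lemma 5.** If $x,x'\in\mathcal X_{\rm safe}$ and $\|x-x'\|\le2\rho$, then $K(x')\subseteq K(x)[\mu]$.

*Proof.* Take $u\in K(x')$ and $u^*\in\mathcal U$ with $h(x',u^*)\ge M$. Put $v=(u+\theta u^*)/(1+\theta)$. Concavity and (7) give
$$h(x',v)\ge M-\frac{\epsilon}{4(1+\theta)}\ge M-\frac\epsilon4+\frac{\theta\epsilon}8\ge M-\frac\epsilon4+2\zeta .$$
Replacing $x'$ by $x$ costs at most $2\zeta$, so $v,u^*\in K(x)$. Apply (6) to $u=(1+\theta)v-\theta u^*$. ∎

## V. Safe Online Learning and Recursive Feasibility

### A. Proposed Safe Online Learning Strategy

The algorithm first grows a certificate from $u_0$. Afterward it explores only when the state is far from every point at which it has stored a certificate.

> **Algorithm 1.** Let $a_0=\epsilon/(8H)$ and $J=\lceil\ln(1/a_0)/\ln(1+\theta)\rceil$.
>
> 1. Set $S=u_0+a_0(\mathcal U-u_0)$. Update $S$ successively $J$ times, each update lasting $\tau/J$. Store the record $(x_0,S)$.
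> 2. At each $t=\tau,2\tau,\dots$, select a record $(\bar x,S)$ whose center $\bar x$ is nearest to $x(t)$.
>    - If $\|x(t)-\bar x\|\le\rho$, hold the solution of (10) for time $\tau$.
>    - Otherwise, run an update of $S$ lasting $\tau$ and store $(x(t),S')$.

In the randomized version, the $c$th update uses $\delta'=\delta/(c(c+1))$. Ties are broken by fixed measurable rules. If an update fails to produce a nonempty set, the input is frozen.

### B. Theoretical Analysis

**Theorem 1** (Main result: recursive feasibility and forward invariance under disturbances). Let Assumptions 1 and 2 hold, and consider either of the following cases.

**(D)** The disturbance is general and $M>3D+2\sigma$. Algorithm 1 uses deterministic updates, with any $k$ such that $\epsilon>0$.

**(R)** The disturbance is additive or input-affine, Assumption 3 holds, and $M>D+2(1-1/r)(D+\sigma)$. Algorithm 1 uses randomized updates.

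Then the following statements hold surely in case (D), and jointly with probability at least $1-\delta$ in case (R).

1. The solution exists uniquely on $[0,\infty)$. The input lies in $\mathcal U$ and switches finitely often on bounded intervals.
2. The filter (10) is always feasible, and $h(x(t),u(t))\ge D$ for all $t\ge0$. Hence (2) holds almost everywhere and $x(t)\in\mathcal X_{\rm safe}$ for all $t\ge0$.
3. Whenever (10) is evaluated with $u_{\rm ref}(x)\in\mathcal U$ and $h(x,u_{\rm ref}(x))\ge M^+$, it returns $u_{\rm ref}(x)$.
4. The stored centers are more than $\rho$ apart. If $\mathcal X_{\rm safe}$ is bounded, only finitely many updates occur.

*Proof.* In case (D), a suitable $k$ exists because $q_k\to1$. We show that each update is proper provided that all earlier ones returned certificates.

*Initialization.* Let $S_j$ be the set after $j$ updates, and put
$$a_j=\min\{1,(1+\theta)^ja_0\},\qquad T_j=u_0+a_j(K(x_0)-u_0).$$
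Since $K(x_0)$ is convex and contains $u_0$, we have $u_0\in T_j\subseteq K(x_0)$. We claim that
$$h(x_0,\cdot)\ge D+3\zeta\ \text{ on }S_j,\qquad T_j\subseteq S_j[\lambda]. \tag{11}$$
For $j=0$ we have $T_0\subseteq S_0$, and $h(x_0,\cdot)\ge M-2Ha_0\ge D+3\epsilon/4$ on $S_0$.

Assume (11) for some $j<J$. On $[0,\tau]$ the state is within $\rho$ of $x_0$, so all inputs of $S_j$ satisfy $h\ge D$. Lemma 1 gives (P1). If $u\in T_{j+1}$, then $(u+\theta u_0)/(1+\theta)\in T_j$. By (6),
$$T_{j+1}\subseteq T_j[\mu]\subseteq S_j[\lambda\mu].$$
The next update is thus proper for $(x_0,T_{j+1})$, and its certificate satisfies (11) for $j+1$. Since $a_J=1$, the stored set is a certificate for $(x_0,K(x_0))$.

*Recursion.* Suppose the following hold at a decision time $t$:

- the solution has been safe and has satisfied $h\ge D$ so far;
- every record $(\bar x,S)$ holds a certificate for $(\bar x,K(\bar x))$;
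- some center is within $2\rho$ of $x(t)$.

These properties hold at $t=\tau$. Let $(\bar x,S)$ be the selected record. On $[t,t+\tau]$ the state is within $3\rho$ of $\bar x$. By (C1), every input of $S$ satisfies $h\ge D$ there, so Lemma 1 applies in both branches of the algorithm.

In the filtering branch, $x(t+\tau)$ is within $2\rho$ of $\bar x$. In the other branch, Lemma 5 and (C2) give
$$K(x(t))\subseteq K(\bar x)[\mu]\subseteq S[\lambda\mu].$$
By Assumption 2, the update is proper for $(x(t),K(x(t)))$. It ends within $\rho$ of the new center. The three properties therefore hold at $t+\tau$.

*Conclusion.* In case (D), Lemma 3 shows that no update fails. In case (R), Lemma 4 bounds the probability that update $c$ is the first to fail by $\delta/(c(c+1))$. These bounds sum to $\delta$.

If no update fails, statements 1 and 2 follow from the induction. For statement 3, the selected center satisfies $h(\bar x,u_{\rm ref}(x))\ge M^+-\zeta\ge M-\epsilon/4$, so (C3) applies. Statement 4 follows from the triggering rule. ∎

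**Remark 1** (Relation to [1, Theorem 5]). Let $p=1$. Suppose that $f,g,L_fB,L_gB,\gamma\circ B$ are bounded and the last three are Lipschitz. Suppose also that $\inf\|L_gB\|>0$, and that a unit vector $e$ with $L_gB(x_0)e>0$ is known. These are uniform versions of the regularity, relative-degree and initial-direction hypotheses of [1].

For any $M$, Assumption 2 then holds with $\mathcal U$ a ball of sufficiently large radius $\alpha$ and $u_0=\alpha e$. Case (D) gives the conclusion of [1] surely and for all time, without assumptions on the estimates along the trajectory. Theorem 1 itself also allows $L_gB$ to vanish. Our controller differs from that of [1], and it needs numerical values for the constants in Assumptions 1 and 2 in place of a GP prior.

We next bound the sampling frequency, meaning the reciprocal of the hold time.

**Theorem 2** (Sampling frequency).

(a) In case (D), let $\sigma=0$, $D>0$ and $\kappa=M/D\ge4$. For a suitable $k$, the frequency never exceeds
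$$C\,\frac{LV}{M}\,\ln\Big(\frac{2H}{M}\Big)\,\kappa^{\,3+Cm/\kappa^2}.$$

(b) In case (R), the frequency during the $c$th update is at most
$$C\,m^2\,\frac{LV}{\epsilon}\Big(1+\frac W\epsilon\Big)^2\Big(\frac{H+W}{\epsilon}\Big)^2\ln\Big(\frac{8H}{\epsilon}\Big)\ln\Big(\frac{2pmc}{\delta}\Big).$$

*Proof.* See Appendix D. ∎

These bounds count measurements. Computation time is neglected, and we make no claim about the cost of selecting $\mathcal V$.

## VI. Optimality Results

In this section $\sigma=0$. A *controller* is any map $\pi$ from continuous state paths to right-continuous $\mathcal U$-valued inputs such that $u|_{[0,t]}$ depends only on $x|_{[0,t]}$. It may observe the state continuously. A *randomized controller* is a random choice of such a map.

A controller *succeeds* on a plant if every closed-loop solution on an interval $[0,\bar t\,]$, $\bar t\ge0$, extends to a closed-loop solution on $[0,\infty)$ satisfying (2) almost everywhere. When solutions are unique, this is the requirement of Problem 1. A plant is *admissible* for given problem data if it satisfies Assumptions 1 and 2.

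### A. The Exact Margins

Fix $m$, $p$, $\delta$, a disturbance class and a controller class. Call $\kappa$ *sufficient* if, for all problem data with $D>0$ and $M\ge\kappa D$, some controller succeeds on each admissible plant with probability at least $1-\delta$. Let $\kappa^*$ be the infimum of the sufficient values.

**Theorem 3.** For all $m,p\ge1$ and $\delta\in(0,1)$, the value of $\kappa^*$ is as follows.

| Disturbance | Deterministic | Randomized |
|---|---|---|
| Additive | $3$ | $3-2/\min\{p,m+1\}$ |
| Input-affine | $3$ | $3-2/(m+1)$ |
| General | $3$ | $3$ |

The randomized input-affine lower bound holds whenever $\mathcal U$ is a simplex or $p\ge m+1$. The other five lower bounds hold for every $\mathcal U$.

*Proof.* Theorem 1 gives the upper bounds. The lower bounds are proved in Appendix E. ∎

### B. Forward Invariance Alone

Theorem 3 concerns the pointwise constraint (2), which is what recursive feasibility protects. If brief violations of (2) are acceptable, a switching search in the spirit of [16] needs less margin.

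**Proposition 1.** Under Assumptions 1 and 2 with $\sigma=0$ and $M>D$, a deterministic sampled-data controller keeps $x(t)\in\mathcal X_{\rm safe}$ for all $t\ge0$ under every general disturbance.

*Proof.* See Appendix F. ∎

Even this weaker goal has an exponential cost.

**Theorem 4.** Let $\kappa\ge1$, $x=(s,y)\in\mathbb R^2$, $B=y$, $\gamma=\tanh$ and $x_0=(0,1)$. Let $\mathcal U$ be the Euclidean unit ball, with $L=H=M=1$, $V=4$ and $D=1/\kappa$. Suppose a controller always uses at most $A$ distinct inputs on $[0,5\kappa]$.

Then, for some admissible plant with a general disturbance, a closed-loop solution leaves $\mathcal X_{\rm safe}$ with probability at least
$$1-2A\exp\big(-m/(8\kappa^2)\big).$$
If the controller is deterministic and this number is positive, the disturbance can be taken additive.

*Proof.* See Appendix G. ∎

The coefficient of $m$ in the exponent of Theorem 2(a) is therefore optimal up to a factor $O(\ln\kappa)$. For the same data, additive disturbances and fixed $\kappa>1$ and $\delta$, the randomized algorithm uses only $O(m^2\ln(2m))$ holds on $[0,5\kappa]$.

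## VII. Conclusion

Given regularity bounds and one initial input with sufficient margin, a learned CBF filter can remain feasible for all time despite bounded disturbances. With exact states, the worst-case margin threshold lies between one and three times the disturbance bound. Its value is determined by the use of randomization, the way the disturbance enters, and the numbers of inputs and barriers. We have not classified the equality cases $M=\kappa^*D$, nor found the randomized input-affine threshold for each individual input set when $p\le m$.

## Appendix: Proofs and Intermediate Results

### A. Proof of Lemma 2

Let $\psi:S\to\mathbb R^{N'}$ list a basis of the restrictions to $S$ of polynomials of degree at most $k$. With $N=N_k$, we have $N'\le N/2$. Choose $v_1,\dots,v_N\in S$ maximizing $\det\sum_j\psi_j\psi_j^\top$, where $\psi_j=\psi(v_j)$. The maximum is positive because $\psi(S)$ spans $\mathbb R^{N'}$. After a change of basis, $\sum_j\psi_j\psi_j^\top=I$.

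Replacing $v_j$ by $u\in S$ cannot increase the determinant, so
$$(1+\|\psi(u)\|^2)(1-\|\psi_j\|^2)+(\psi(u)^\top\psi_j)^2\le1 .$$
Summing over $j$ gives $(N-N'+1)\|\psi(u)\|^2\le N'$, whence $\|\psi(u)\|\le1$. For an affine $\ell$, write $\ell^k=\beta^\top\psi$ on $S$. Then
$$\ell(u)^{2k}\le\|\beta\|^2=\sum_j\ell(v_j)^{2k}\le N\max_j|\ell(v_j)|^{2k}.\qquad∎$$

### B. Proof of Lemma 3

By (4) and (P1), $|z_{ij}-h_i(\bar x,v_j)|\le W+2\zeta$. Hence $h_i(\bar x,\cdot)\in\Theta_i$, which gives (C1).

Any $\varphi\in\Theta_i$ differs from $h_i(\bar x,\cdot)$ by at most $2(W+2\zeta)$ on $\mathcal V$. By (P2), $T\subseteq\mathcal V[q\mu]$. For $u\in T$ it follows that
$$\varphi(u)\ge M-\tfrac\epsilon4-2q\mu(W+2\zeta)=D+\tfrac{3\epsilon}4-4\theta qW-4q\mu\zeta .$$
Here $4\theta qW\le2\theta M=\epsilon/4$, $\mu\le5/4$ and $8q\zeta\le\epsilon/2$. Therefore
$$\varphi(u)\ge D+\epsilon/2-5q\zeta\ge D+3\zeta.$$
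So $T\subseteq S'$, which gives nonemptiness, (C2) and (C3). The set (8) is compact and convex by construction. ∎

### C. Proof of Lemma 4

*Estimation.* Let hold $l$ start at $t_l$ and have length $\Delta\le\tau/R$. Let $\mathcal G_l$ be the history before $I_l$ is drawn, and let $\bar\nu_{il}$ be the conditional mean in Assumption 3. Define the $\mathcal G_l$-measurable affine functions
$$\xi_{il}(u)=\bar\nu_{il}+\frac1\Delta\int_{t_l}^{t_l+\Delta}w_i(s,x(t_l),u)\,ds,\qquad\varphi_{il}=h_i(x(t_l),\cdot)+\xi_{il}.$$
Note that $\xi_{il}\in\Xi$.

Fix $i,j$ and put $Y_l=N\mathbf 1\{I_l=j\}z_{il}$. By (4) and the Lipschitz bounds on $h_i$ and $w_i$,
$$\big|\mathbb E[Y_l\mid\mathcal G_l]-\varphi_{il}(v_j)\big|\le3LV\Delta\le3\zeta/R\le\eta .$$
Since $|z_{il}|\le Z$, the martingale differences $X_l=Y_l-\mathbb E[Y_l\mid\mathcal G_l]$ satisfy $|X_l|\le2NZ$ and $\mathbb E[X_l^2\mid\mathcal G_l]\le NZ^2$.

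Freedman's inequality [17] states that martingale differences bounded by $b$, with total conditional variance at most $v$, satisfy $\mathbb P\{|\sum_lX_l|\ge a\}\le2\exp(-a^2/(2v+2ab))$. As $\eta\le Z$, it gives
$$\mathbb P\Big\{\Big|\sum_lX_l\Big|\ge R\eta\Big\}\le2\exp\Big(-\frac{R\eta^2}{6NZ^2}\Big)\le\frac{\delta'}{pN}.$$

Let $\bar\varphi_i$ and $\xi_i\in\Xi$ be the averages over $l$ of $\varphi_{il}$ and $\xi_{il}$. With probability at least $1-\delta'$, we have $|\hat z_{ij}-\bar\varphi_i(v_j)|\le2\eta$ for all $i,j$. We work on this event.

The choice of $\hat h_i$ gives $|\hat h_i-\bar\varphi_i|\le4\eta$ on $\mathcal V$, and hence $|\hat h_i-\bar\varphi_i|\le12q\lambda\eta=\zeta$ on $\mathcal A$. Together with (P1),
$$|\hat h_i-\xi_i-h_i(\bar x,\cdot)|\le2\zeta\quad\text{on }\mathcal A. \tag{12}$$

*Validity.* By (P2), $T\subseteq\mathcal A$. By (12), the point $u^*$ of (P2) lies in $P$ and satisfies $(\hat h_i-\xi_i)(u^*)\ge M-2\zeta$. Thus $\hat h_i-\xi_i\in\Theta_i$. Now (9) and (12) give (C1).

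*Feasibility.* Each $\varphi\in\bigcup_i\Theta_i$ is at least $M-2\zeta-2W$ on $P$, and at least $M-2\zeta$ at its maximizers over $P$. Consider the compact convex sets
$$P_\varphi=\{u\in P:\ \varphi(u)\ge M-2\zeta-2(1-1/r)W\}.$$
Given at most $m+1$ such functions, there is a list of $r'\le r$ points of $P$ containing a maximizer of each. For $r=m+1$ this is immediate. In the additive case, members of the same $\Theta_i$ differ by constants and share their maximizers, so $p$ points also suffice.

At the average of this list, each of the given functions is at least $M-2\zeta-2(1-1/r')W$. Hence any $m+1$ of the sets $P_\varphi$ intersect. By Helly's theorem, a family of compact convex sets in $\mathbb R^m$ with this property has a common point $\bar u$. Since $\epsilon=16\zeta$,
$$\varphi(\bar u)\ge D+14\zeta\quad\text{for all }\varphi\in\textstyle\bigcup_i\Theta_i.$$
In particular, the compact convex set $S'$ contains $\bar u$.

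*Richness.* For $u\in T$ and $\varphi\in\Theta_i$, (12) gives
$$\varphi(u)\ge h_i(\bar x,u)-2W-2\zeta\ge D+10\zeta-2W. \tag{13}$$
Put $\beta=\epsilon/(\epsilon+8W)$ and $v=(1-\beta)\bar u+\beta u\in\mathcal A$. Then $\varphi(v)\ge D+10\zeta-2\beta W\ge D+6\zeta$, so $v\in S'$. By (6),
$$u=\beta^{-1}v-(\beta^{-1}-1)\bar u\in S'[2\beta^{-1}-1]=S'[\lambda],$$
which is (C2). Finally, $M^+=D+2W+16\zeta$, so the first inequality in (13) gives (C3). ∎

### D. Proof of Theorem 2

The frequency is at most $JN/\tau$ in case (D) and $JR/\tau$ in case (R). Part (b) follows by substituting $N=q^2=2(m+1)$ and the other parameters.

For (a), take the least $k$ with $q_k\le(\kappa+1)/4$. Then $\epsilon\ge(\kappa-3)D/2\ge M/8$ and $\theta\ge1/64$. Hence $1/\tau\le C\kappa LV/M$ and $J\le C\ln(2H/M)$. Also $N=q_k^{2k}\le\kappa^{2k}$, so it remains to show $k\le1+Cm/\kappa^2$.

The bound $\binom ab\le(\mathrm ea/b)^b$ gives
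$$q_k^2\le2\mathrm e(1+m/k),\qquad q_{10m}\le(22\mathrm e)^{1/20}<5/4.$$
If $\kappa\ge14$, the first estimate shows that $k\le\lceil64\mathrm em/\kappa^2\rceil$. If $4\le\kappa<14$, the second shows that $k\le10m\le1960m/\kappa^2$. ∎

### E. Lower Bounds in Theorem 3

We use plants with state $(s,y)\in\mathbb R^{1+p}$, $x_0=0$, $B_i=y_i$, $\gamma=\tanh$ and
$$\dot s=1,\qquad\dot y_i=-\tanh y_i+h_i(s,u)+w_i(t,u). \tag{14}$$
Along solutions, $s=t$. Unless otherwise specified, $h_i=M$ and $w_i=0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, zero near the integers, with $\chi(1/2)=1$. Plants are indexed by sequences $(j_1,\dots,j_Q)$. The index $j=j_l$ is used on the period $[l-1,l)$, whose midpoint is $t_l$. Each family below is finite, with smooth $f,g$ and bounded Lipschitz $h_i$, so it admits common constants $L,V,H$. At $x_0$, every input has $h=M$.

*1) Additive disturbances, randomized controllers.* Let $r=\min\{p,m+1\}$ and $M<(3-2/r)D$. Choose affinely independent $v_1,\dots,v_r\in\mathcal U$, and affine $\ell_1,\dots,\ell_r$ with $\sum_i\ell_i\equiv1$ and $\ell_i(v_j)=\mathbf 1\{i=j\}$. For $i\le r$, set
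$$h_i=M+2D\chi(s)\big(\ell_i(u)-\mathbf 1\{i=j\}\big).$$
The input $v_j$ verifies Assumption 2. Let $w_i=D\chi(t)(2\cdot\mathbf 1\{i=j\}-1)$ on $[l-1,t_l)$, and $w_i=-D$ on $[t_l,l)$. On the first of these intervals,
$$h_i+w_i=M+D\chi(t)(2\ell_i(u)-1),$$
which does not depend on $j$.

Fix a realization $\pi$ of the controller, and a prefix $(j_1,\dots,j_{l-1})$ of a sequence on which $\pi$ succeeds. There is a closed-loop solution on $[0,t_l]$, and it is shared by all plants with this prefix. By causality it determines $u(t_l)$. Some $j$ has $\ell_j(u(t_l))\le1/r$. If $j_l=j$, then at time $t_l$,
$$h_j+w_j\le M-2D(1-1/r)-D<0. \tag{15}$$
By right-continuity, every extension violates (2) on an interval.

Each prefix thus has at most $r-1$ successful next indices, so $\pi$ succeeds on at most $(r-1)^Q$ of the $r^Q$ plants. Averaging over $\pi$, some plant has success probability at most $(1-1/r)^Q$. This is below $1-\delta$ for large $Q$.

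*2) Input-affine disturbances, randomized controllers.* For $p\ge m+1$, use part 1. Otherwise, let $\mathcal U$ be a simplex with barycentric coordinates $\ell_1,\dots,\ell_r$, where $r=m+1$, and let $M<(3-2/r)D$. Set
$$h_1=M+2D\chi(s)(\ell_j(u)-1).$$
The $j$th vertex verifies Assumption 2. Let $w_1=D\chi(t)(1-2\ell_j(u))$ on $[l-1,t_l)$, and $w_1=-D$ on $[t_l,l)$. Then $|w_1|\le D$, and on the first interval $h_1+w_1=M-D\chi(t)$ does not depend on $j$. The bound (15) holds for $h_1+w_1$, and the counting argument is unchanged.

*3) General disturbances, randomized controllers.* Let $M<3D$. Choose an affine $\ell_1$ mapping $\mathcal U$ onto $[0,1]$, and put $\ell_2=1-\ell_1$. For $j\in\{1,2\}$, set
$$h_1=M-6D\chi(s)\ell_j(u),$$
whose maximum over $\mathcal U$ is $M$. For all $t\ge0$, define
$$w_1(t,u)=\begin{cases}M-D-h_1(t,u),&h_1(t,u)\ge D,\\-D,&\text{otherwise.}\end{cases}$$
Then $|w_1|\le D$. Constraint (2) holds exactly when $h_1\ge D$, and in that case $h_1+w_1=M-D$.

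Every successful run therefore follows the same path $x^\circ$, namely the solution of (14) with $h_1+w_1\equiv M-D$. Its input is $u^\circ=\pi(x^\circ)$. By right-continuity, success requires $h_1(t_l,u^\circ(t_l))\ge D$ for each $l$, and hence $\ell_{j_l}(u^\circ(t_l))<1/3$. This determines $j_l$. So $\pi$ succeeds on at most one plant, and some plant has success probability at most $2^{-Q}$.

*4) Additive disturbances, deterministic controllers.* Let $M<3D$, and take $h_1$, $x^\circ$, $u^\circ$ from part 3 with $Q=1$. Choose $j$ with $\ell_j(u^\circ(1/2))\ge1/2$. Then
$$t^*=\inf\{t\ge0:\ h_1(t,u^\circ(t))<M-2D\}\le1/2,$$
and right-continuity gives $h_1(t^*,u^\circ(t^*))\le M-2D$.

Set $w_1(t)=M-D-h_1(t,u^\circ(t))$ for $t<t^*$, and $w_1(t)=-D$ for $t\ge t^*$. This disturbance is additive and bounded by $D$, so $L,V,H$ can be fixed independently of $\pi$. The path $x^\circ$ is a closed-loop solution on $[0,t^*]$. At $t^*$ we have $h_1+w_1\le M-3D<0$, so every extension violates (2) on an interval. This also covers the two larger disturbance classes. ∎

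### F. Proof of Proposition 1

In this proof, let $\epsilon=M-D$ and $\tau=\epsilon/(8LV)$. Affine functions bounded by $H$ on $\mathcal U$ have a common Lipschitz constant. Hence there is a finite set $\mathcal V\subset\mathcal U$ containing $u_0$ such that $\max_{\mathcal V}h(x,\cdot)\ge M-\epsilon/4$ for every admissible plant and every $x\in\mathcal X_{\rm safe}$. Let $N=|\mathcal V|$.

Choose $b\in(0,\epsilon\tau/2]$ with $\gamma(b)\le\epsilon/4$. Choose a hold time $\Delta<b/(12HN)$ such that $\tau/\Delta$ is an integer. The controller starts with $u_0$. After each hold it keeps the input if all $z_i\ge\epsilon/2$. Otherwise it *rejects* the input and moves to the next element of $\mathcal V$ in a fixed cyclic order.

Consider a window $[j\tau,(j+1)\tau]$ that starts in $\mathcal X_{\rm safe}$. Some $v\in\mathcal V$ has $h\ge M-\epsilon/4$ at the starting state. By (4), holding $v$ in this window gives $z_i\ge M-\epsilon/4-D-2LV\tau=\epsilon/2$. The window therefore contains fewer than $N$ rejections.

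In the first window $u_0$ is never rejected, and Lemma 1 applies. There, $\dot B_i\ge5\epsilon/8$ whenever $B_i\le b$, so $B_i(x(\tau))\ge b$ for all $i$.

Suppose that $t_2$ is the first time after $\tau$ at which some $B_i$ vanishes. Let $t_1$ be the last earlier time with $B_i=b$, and put $\Lambda=t_2-t_1$. Complete unrejected holds inside $[t_1,t_2]$ raise $B_i$ at an average rate of at least $\epsilon/4$. The rest of the interval has length $\Lambda'\le N(\Lambda/\tau+4)\Delta$, and on it $\dot B_i\ge-2H-\epsilon/4$. Therefore
$$-b\ge\frac\epsilon4\Lambda-3H\Lambda'>\frac\epsilon4\Lambda-\frac b4\Big(\frac\Lambda\tau+4\Big)\ge-b,$$
a contradiction. The solution stays in $\mathcal X_{\rm safe}$ and extends for all time as in Lemma 1. ∎

### G. Proof of Theorem 4

Use (14) with $p=1$, and now let $\chi(s)=\min\{1,\max\{0,s/2\}\}$. For $\vartheta\in\{\pm m^{-1/2}\}^m$, set
$$h_1=1-\chi(s)+\chi(s)\,\vartheta^\top u,\qquad w_1=-\frac1{2\kappa}-\operatorname{sat}\big(\chi(t)\,\vartheta^\top u\big),$$
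where $\operatorname{sat}$ clips to $[-1/(2\kappa),1/(2\kappa)]$. These plants satisfy Assumption 1 with the stated constants. They satisfy Assumption 2 because $h_1(s,\vartheta)=1$ and $h_1(0,\cdot)\equiv1$.

Let $x^\circ$ solve $\dot s=1$, $\dot y=-\tanh y+1-\chi(t)-1/(2\kappa)$ from $x_0$. If $y\ge0$ held on $[0,5\kappa]$, integration would give $y(5\kappa)\le1+1-5/2<0$. So $x^\circ$ leaves $\mathcal X_{\rm safe}$ by time $5\kappa$.

Put $u^\circ=\pi(x^\circ)$. If $|\vartheta^\top u^\circ(t)|\le1/(2\kappa)$ on $[0,5\kappa]$, then $x^\circ$ is a closed-loop solution of plant $\vartheta$ on that interval. For uniform $\vartheta$ and fixed $\|u\|\le1$, Hoeffding's inequality gives
$$\mathbb P\{|\vartheta^\top u|>1/(2\kappa)\}\le2\exp(-m/(8\kappa^2)).$$
A union bound over the at most $A$ values of $u^\circ$, followed by averaging over $\pi$, yields a plant with the claimed exit probability.

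If $\pi$ is deterministic and the bound is positive, choose $\vartheta$ for which $x^\circ$ is a closed-loop solution. Replacing $w_1(t,u)$ by the additive disturbance $w_1(t,u^\circ(t))$ preserves this solution. ∎
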